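\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{titlesec}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\diam}{diam}
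\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Geodesic balls form a Vapnik--Chervonenkis class for almost every metric on a compact manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the geodesic balls of a compact Riemannian manifold of dimension $d$. Distribution-free estimates for intrinsic graph Laplacians, kernel estimators and nearest neighbors rely on these balls being a Vapnik--Chervonenkis (VC) class, as Euclidean balls are. We prove that they are one for almost every sufficiently differentiable metric in every conformal class, and that the VC dimension of small balls is then bounded in terms of $d$ alone. Exceptions exist: arbitrarily close to a flat or round metric, there are smooth metrics for which the uniform law of large numbers fails. For small balls, these exceptions begin exactly in dimension $3$ if the radius varies, and exactly in dimension $4$ if it is fixed. The proof has two parts: a deterministic criterion, which derives the VC property from the absence of approximate complete bipartite incidences, and an anti-concentration estimate for lengths of geodesics. The criterion also shows that generic $\cC^k$ parametric families of sets are VC classes, with $k$ linear in the dimensions.
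\end{abstract}

\noindent\textit{MSC2020 subject classifications:} 60F15, 53C22, 68Q32, 62G05, 14P10.\\

\noindent\textit{Key words and phrases:} VC dimension, geodesic distance, graph Laplacian, random metric, cut locus, semialgebraic sets.

\section{Introduction}

Let $\cM$ be a compact connected smooth submanifold of $\R^m$, without boundary and of dimension $d\ge2$. Given a Riemannian metric $g$ on $\cM$, not necessarily the induced one, write $\rho$ for its geodesic distance and $B(x,h)$ for its closed balls. Let $P_n$ be the empirical measure of $n$ independent points with law $P$ on $\cM$. Up to normalization, the intrinsic graph Laplacian of this sample, with kernel $K$ and bandwidth $h$, is
\begin{equation}\label{eq:lap}
f\longmapsto \int_\cM K\Big(\frac{\rho(x,y)}{h}\Big)\big(f(y)-f(x)\big)\,P_n(\dd y),\qquad x\in\cM .
\end{equation}
With the Euclidean distance in place of $\rho$, Gu\'erin, Nguyen and Tran \cite{GNT} proved its uniform convergence for kernels of bounded variation, extending a theorem of Gin\'e and Koltchinskii \cite{GK}. Their statistical estimate rests on the VC property of Euclidean balls \cite{Dudley,NP}. They observe that this theory has not been developed for the Riemannian distance, and their proof has to move between the two distances. In this article, we study whether the Riemannian theory exists.

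Recall that a class $\cS$ of sets \emph{shatters} a finite set $Y$ if every subset of $Y$ is of the form $S\cap Y$ with $S\in\cS$. The supremum of the sizes of shattered sets is $\vc(\cS)$, and $\cS$ is a \emph{VC class} if it is finite. Up to measurability, this is equivalent to $\sup_{S\in\cS}|P_n(S)-P(S)|$ tending to $0$ uniformly in $P$ \cite{VC}. When $P$ has a bounded density, bracketing arguments can replace the VC property. They need not apply when $P$ lives on a curve or on a fractal. We denote by $\cB(g)$ the class of all geodesic balls, by $\cB_{\le h}(g)$ those of radius at most $h$, and by $\cB_h(g)$ those of radius $h$. The last two classes correspond respectively to $k$NN graphs and to geometric graphs.

To give a meaning to ``almost every metric'', let $(e_j)$ be an orthonormal basis of Laplace eigenfunctions for the induced metric, with eigenvalues $\lambda_j\ge0$, and put $\omega_j=(1+\lambda_j)^{1/2}$. For independent standard Gaussian variables $(\xi_j)$, set
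\begin{equation}\label{eq:field}
g=e^{2u}g_0,\qquad u=\sum_j\sigma_j\xi_je_j .
\end{equation}

\begin{assump}\label{hyp}
The metric $g_0$ is of class $\cC^k$, and $\sigma_j=\sigma\,\omega_j^{-(k+d+1)}$ for some $\sigma>0$.
\end{assump}

Thus $u$ is a Mat\'ern field, whose amplitude $\sigma$ may be as small as we like. It is of class $\cC^k$, by Weyl's law and the Sobolev inequality
\begin{equation}\label{eq:sob}
\mathbb{E}\|u\|_{\cC^k}^2\le C\sum_j\sigma_j^2\,\omega_j^{2k+d+1}.
\end{equation}

\begin{theorem}[Main theorem]\label{th:main}
There are integers $k_0(d)=O(d^6)$ and $V(d)$ such that, under Assumption \ref{hyp} with $k\ge k_0(d)$, the metric \eqref{eq:field} satisfies with probability $1$
\[
\vc(\cB(g))<\infty,\qquad\text{and}\qquad \vc(\cB_{\le h}(g))\le V(d)\quad\text{for all small enough }h .
\]
If $g_0$ is smooth, the same holds for a positive sequence $(\sigma_j)$, depending on $g_0$, for which $g$ is almost surely smooth.
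\end{theorem}

Since $g_0$ can be replaced by $e^{2v}g_0$ for any $v\in\cC^k(\cM)$, the good conformal factors are prevalent in $\cC^k(\cM)$ in the sense of \cite{HSY}. Notice that the first conclusion covers all radii, including those at which $\rho$ is singular.

As far as we know, the VC property of geodesic balls in dimension $d\ge3$ has so far been available only through tame geometry. The distance of an analytic metric is subanalytic \cite{Tamm}, and families definable in an o-minimal structure are VC classes \cite{SY,Las}. That argument cannot give Theorem \ref{th:main}, because definable functions are piecewise $\cC^p$ for every $p$, and typical $\cC^k$ functions are not. In the negative direction, Bhusal, Do, Merkurjev, Miller and Wojtowytsch \cite{BDMMW} recently constructed compact surfaces whose balls have arbitrarily large VC dimension, and noncompact manifolds of dimension $d\ge3$ for which it is infinite.

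Theorem \ref{th:main} gives a bound for \eqref{eq:lap} with no assumption on the sampling law.

\begin{corollary}\label{cor}
Let $\cB(g)$ be a VC class, and let $K$ be of bounded variation and vanish on $(1,\infty)$. There is $C$ such that, for every law $P$ and every $n\ge2$, the following holds with probability at least $1-n^{-2}$. For all $x\in\cM$ and $h>0$ such that $\pi:=P(B(x,h))\ge(\log n)/n$, and all $f$ with $\|f\|_{\cC^3(\R^m)}\le1$,
\begin{equation}\label{eq:cor}
\frac{1}{\pi h^2}\left|\int K\Big(\frac{\rho(x,y)}{h}\Big)\big(f(y)-f(x)\big)(P_n-P)(\dd y)\right|\le C\left(\sqrt{\frac{\log n}{n\pi h^2}}+h\right).
\end{equation}
\end{corollary}

This is the rate of \cite{GNT}, with the mass $\pi$ in place of $h^d$. As it is uniform in $h$, the bandwidth may depend on $x$ and on the sample, as it does for $k$NN graphs.\\

It is asked in \cite{BDMMW} whether bounds on the curvature and on its covariant derivatives control the VC dimension of balls at some fixed scale. The next theorem shows that they do not, and finds the dimensions in which the failure begins. It also shows that ``almost every'' cannot be replaced by ``every'' on any manifold of dimension $d\ge3$.

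\begin{theorem}\label{th:every}
\begin{itemize}
\item[i.] Let $g$ be smooth. If $d=2$, then $\vc(\cB_{\le h}(g))\le4$ when $2h$ is less than the injectivity radius. If $d=3$, then $\vc(\cB_h(g))\le V_0$ for all $h\le h_0$. Here $V_0$ is an absolute constant, and $h_0>0$ depends only on a lower bound for the injectivity radius and on bounds for the curvature and finitely many of its covariant derivatives.
\item[ii.] Let $d\ge3$, let $g_0$ be smooth with constant curvature on some nonempty open set, and let $(h_l)$ be a sequence of positive numbers with small enough sum. Every $\cC^\infty$ neighborhood of $g_0$ contains a conformal metric $g$ with the following property. For each $l$, there is a law $P$, carried by a smooth closed curve, such that almost surely
\begin{equation}\label{eq:fail}
\sup_{B\in\cB_{\le h_l}(g)}|P_n(B)-P(B)|=1\quad\text{for all }n,
\end{equation}
and $\vc(\cB_{\le h_l}(g))=\infty$. If $d\ge4$, this holds with $\cB_{h_l}(g)$ in place of $\cB_{\le h_l}(g)$.
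\end{itemize}
\end{theorem}

The case $d=2$ is the classical argument for planar graphs \cite{CEV}, and is included to complete the picture. The case $d=3$ of part i uses the same criterion as Theorem \ref{th:main}.

This criterion is not specific to distances. For a function $F$ on a product $\cX\times\cY$, let $\cS(F)$ be the class of the sets $\{y\in\cY:F(x,y)\le0\}$, $x\in\cX$.

\begin{theorem}\label{th:generic}
Let $\cX=[-1,1]^a$, $\cY=[-1,1]^b$ and $2(a+b)+2\le k\le\infty$. There is an open and dense set $\mathcal{O}\subset\cC^k(\cX\times\cY)$ such that $\cS(F)$ is a VC class for all $F\in\mathcal{O}$. For every $F\in\cC^k$, we have $F+p\in\mathcal{O}$ for Lebesgue almost every polynomial $p$ of degree at most $a+b$ in each of $x$ and $y$. For $a=1$ and $k=a+b-3\ge0$, there is no open and dense set on which $\cS(F)$ is a VC class.
\end{theorem}

For $k=\infty$, the closest results are those of Grigoriev \cite{Gri} and Le Gal \cite{LeGal}, on the o-minimality of structures generated by Baire-generic smooth functions. They do not cover finite smoothness. Nor do they apply to distances, which solve the eikonal equation and so are never generic functions. We leave open whether the metrics for which $\cB(g)$ is a VC class contain an open and dense set, and we have not tried to optimize $V(d)$.\\

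Here is the plan. Section \ref{sec:outline} reduces Theorem \ref{th:main} to a deterministic and a probabilistic proposition. After the preliminaries of Section \ref{sec:back}, the first is proved in Section \ref{sec:det}. The second is proved in Section \ref{sec:rand}, which ends with the proof of Corollary \ref{cor}. Sections \ref{sec:every} and \ref{sec:generic} contain the proofs of Theorems \ref{th:every} and \ref{th:generic}.

\begin{notation}
A box is a product of compact intervals. For a tuple $\bx=(x_1,\dots,x_q)$ in a metric space, $\sep\bx$ is the least distance between two of its entries, and $\bx$ is $\eta$-separated if $\sep\bx\ge\eta$. The $\cC^k$ and Sobolev norms on $\cM$ refer to the induced metric. Unnumbered constants $c,C$ in estimates may change from line to line.
\end{notation}

\section{Outline of the proof of Theorem \ref{th:main}}\label{sec:outline}

In $\R^3$, infinitely many spheres pass through a common circle. A very small perturbation of the metric can then decide freely which points of the circle fall inside which balls. The first proposition says, roughly, that such incidences are the only source of infinite VC dimension.

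\begin{proposition}[A criterion for the VC property]\label{prop:det}
Let $\cX\subset\R^a$ and $\cY\subset\R^b$ be boxes, $q\ge2$ and $D\ge1$ integers, and $c>0$. Suppose that $F:\cX\times\cY\to\R$ satisfies
\begin{equation}\label{eq:H}
\max_{i,j}|F(x_i,y_j)|\ge c\,(\sep\bx\wedge\sep\by)^D\qquad\text{for all }\bx\in\cX^q,\ \by\in\cY^q,
\end{equation}
and one of the following conditions:
\begin{itemize}
\item[(a)] $F$ is of class $\cC^{D+2}$;
\item[(b)] $F(x,y)=\min_{z\in\cM}G(x,y,z)$, where $G$ is of class $\cC^{(D+1)(D+2)}$ and
\begin{equation}\label{eq:Hb}
\max_iG(x,y,z_i)-F(x,y)\ge c\,(\sep\bz)^D\qquad\text{for all }x,\ y,\text{ and }\bz\in\cM^q .
\end{equation}
\end{itemize}
Then $\cS(F)$ is a VC class. More precisely, there are $\delta>0$ and $V=V(a,b,d,q,D)$ such that the restriction of $F$ to any product of two boxes of diameter at most $\delta$ defines a class of VC dimension at most $V$. In case (a), $\delta$ depends only on $a,b,q,D,c$ and a bound on $\|F\|_{\cC^{D+2}}$.
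\end{proposition}

Case (b) will take care of the cut locus. The second proposition provides the hypotheses for a random metric.

\begin{proposition}[Non-degeneracy of random distances]\label{prop:rand}
There are integers $q$ and $D=O(d^3)$, depending only on $d$, with the following property. Under Assumption \ref{hyp} with $k\ge d+4$, there exist almost surely $c,r>0$ such that:
\begin{itemize}
\item[i.] for all $\ell\in\R^q$ and all $\bx,\by\in\cM^q$ with $\diam\bx\le r$,
\[\max_{i,j}|\rho(x_i,y_j)-\ell_i|\ge c\,(\sep\bx\wedge\sep\by)^D;\]
\item[ii.] for all $x,y\in\cM$ and $\bz\in\cM^q$,
\[\max_i\big(\rho(x,z_i)\vee\rho(z_i,y)\big)-\tfrac12\rho(x,y)\ge c\,(\sep\bz)^D.\]
\end{itemize}
If $g_0$ is smooth, the same holds for some positive sequence $(\sigma_j)$ for which $u$ is almost surely smooth.
\end{proposition}

It is essential that $D$ does not depend on $k$, since the criterion needs more than $D$ derivatives. Independent bumps at the scale $\eta$ of the separation would only give a lower bound of order $\eta^k$.

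\begin{proof}[Proof of Theorem \ref{th:main}]
Take $k_0=(2D+1)(2D+2)+1$, and fix a metric satisfying the conclusions of Proposition \ref{prop:rand}. Cover $\cM$ by the interiors of finitely many coordinate boxes of $\rho$-diameter at most $r$. For $x$ and $y$ in two such boxes and $R\in[0,(\diam\cM)^2]$, set
\[F((x,R),y)=\rho(x,y)^2-R .\]
We check the hypotheses of Proposition \ref{prop:det} (b), with the exponent $2D$.

Given $q$-tuples $(x_i,R_i)$ and $(y_j)$, let $\eta$ be the smaller of their separations and $\mu=\max|F((x_i,R_i),y_j)|$. Since $|R_i-R_l|\le2\mu+C|x_i-x_l|$, either $\mu\ge\eta/4$ or $\sep\bx\ge\eta/C$. In the second case, Proposition \ref{prop:rand} i gives
\[\sqrt\mu\ge\max_{i,j}|\rho(x_i,y_j)-\sqrt{R_i}|\ge c\eta^D.\]
In both cases \eqref{eq:H} holds.

By Lemma \ref{lem:min} below, $F=\min_z(G_0-R)$ with $G_0$ of class $\cC^{k_0-1}$. Writing $\rho=\rho(x,y)$, $\alpha=\rho(x,z)$ and $\beta=\rho(z,y)$, the same lemma gives
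\[
G_0(x,y,z)-\rho^2\ge2\alpha^2+2\beta^2-\rho^2=2(\alpha-\tfrac\rho2)^2+2(\beta-\tfrac\rho2)^2+2\rho(\alpha+\beta-\rho).
\]
The right hand side is at least $2(\alpha\vee\beta-\rho/2)^2$, so \eqref{eq:Hb} follows from Proposition \ref{prop:rand} ii.

Hence $\cB(g)$ is a VC class, by Proposition \ref{prop:det} and Lemma \ref{lem:patch}. Finally, let $Y$ be shattered by $\cB_{\le h}(g)$. Then $Y$ lies in a ball $B(x_0,h)$, and the shattering balls can be taken with centers in $B(x_0,2h)$, the empty set being cut out by a ball of very small radius. For small $h$, the points of $Y$ and the parameters $(x,R)$ therefore lie in boxes of diameter at most $\delta$. Thus $|Y|\le V(d+1,d,d,q,2D)=:V(d)$.
\end{proof}

\section{Some geometric and algebraic backgrounds}\label{sec:back}

\subsection{Geodesic distance}

We refer to \cite{Chavel} for the facts used here. For a metric of class $\cC^k$, $k\ge4$, the exponential map is of class $\cC^{k-1}$. The set $\Omega$ of pairs $(x,z)$ such that $z$ is not in the cut locus of $x$ is open, and $\rho^2$ is of class $\cC^{k-1}$ on $\Omega$.

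\begin{lemma}\label{lem:min}
There is $G_0\in\cC^{k-1}(\cM^3)$ such that $G_0(x,y,z)\ge2\rho(x,z)^2+2\rho(z,y)^2$ and $\min_zG_0(x,y,z)=\rho(x,y)^2$.
\end{lemma}

\begin{proof}
The pairs $(x,z)$ such that $z$ is the midpoint of a minimizing geodesic starting at $x$ form a compact subset of $\Omega$. Let $\chi:\cM^2\to[0,1]$ be smooth, equal to $1$ on this set and supported in $\Omega$. Then $E=\chi\rho^2+(1-\chi)(\diam\cM)^2$ is of class $\cC^{k-1}$ and $E\ge\rho^2$. Take $G_0(x,y,z)=2E(x,z)+2E(y,z)$. It is at least $\rho(x,y)^2$, with equality at a midpoint.
\end{proof}

Fix $g_0$ and $A\ge1$. By the dependence of solutions of differential equations on parameters and the inverse function theorem, there are $r_*>0$ and $C$ such that, for all $g=e^{2v}g_0$ with $\|v\|_{\cC^4}\le A+1$ and all $x\in\cM$:
\begin{itemize}
\item[(G1)] the injectivity radius exceeds $100r_*$, and the Hessian of $\rho(x,\cdot)^2$ is at least $g$ on $B(x,100r_*)$;
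\item[(G2)] $\exp_x$ is $C$-Lipschitz on the ball of radius $\diam\cM$, and $\exp_x^{-1}$ is $C$-Lipschitz on $B(x,10r_*)$;
\item[(G3)] on $B(x,10r_*)$, the map $\exp_x^{-1}$ changes by at most $C\|v-v'\|_{\cC^4}$ when $v$ is replaced by a nearby $v'$ obeying the same bound, and its $\cC^{k-1}$ norm is bounded in terms of $g_0$, $k$, $A$ and $\|v\|_{\cC^k}$.
\end{itemize}
If $\rho(x,y)\le30r_*$ and $z_0$ is the midpoint of $x$ and $y$, then
\begin{equation}\label{eq:convex}
2\rho(x,z)^2+2\rho(z,y)^2\ge\rho(x,y)^2+2\rho(z,z_0)^2\qquad\text{for all }z\in\cM .
\end{equation}
For $\rho(z,z_0)\le60r_*$, this is (G1) integrated along the geodesic from $z_0$ to $z$. Otherwise it follows from $\rho(x,z)\wedge\rho(z,y)\ge\frac34\rho(z,z_0)$ and $\rho(x,y)\le\frac12\rho(z,z_0)$.

\subsection{Semialgebraic sets}

A subset of $\R^b$ is semialgebraic of \emph{complexity} at most $N$ if it is a Boolean combination of at most $N$ polynomial inequalities of degree at most $N$. The coefficients are arbitrary. The complexity of a function is that of its graph. We use the following facts, see \cite{BPR}.
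\begin{itemize}
\item[(S1)] A set defined by a fixed first-order formula from sets of complexity at most $N$ is semialgebraic, with complexity bounded in terms of $N$ and the formula. If it is a subset of $\R$, its number of connected components is bounded in the same way.
\item[(S2)] If $S_1,\dots,S_Q\subset\R^b$ have complexity at most $N$, the map $y\mapsto\{i:y\in S_i\}$ takes at most $C(N,b)Q^b$ values.
\item[(S3)] Projections and closures of semialgebraic sets are semialgebraic, and these operations do not increase the dimension.
\end{itemize}

\section{Some semialgebraic approximations of $F$}\label{sec:det}

This section proves Proposition \ref{prop:det}. Replacing a smooth function by Taylor polynomials in order to use real algebraic geometry is a method of Yomdin \cite{YC}. The difficulty here is that a shattered set may involve many unrelated scales, and that the signs of $F$ may be decided by arbitrarily small margins.

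We call a function $f$ on a box $U$ \emph{$N$-approximable} if, for every $z_*\in U$, there is a semialgebraic function $T$ of complexity at most $N$, defined at least on $U$, such that
\begin{equation}\label{eq:approx}
|f(z)-T(z)|\le\tfrac12|z-z_*|^{D+1}\qquad\text{for all }z\in U .
\end{equation}
Let $\kappa_b$ be such that every bounded subset of $\R^b$ is a union of $\kappa_b$ sets, each having at most a quarter of its diameter.

\subsection{A \L ojasiewicz inequality}

The first lemma passes from an estimate at each single scale to an estimate at all scales at once.

\begin{lemma}\label{lem:loj}
Let $U\subset\R^b$ be a box of diameter at most $c/(3(2q)^D)$. Let $f\ge0$ be $N$-approximable on $U$, with $\max_if(z_i)\ge c(\sep\bz)^D$ for all $\bz\in U^q$. Then there is a nonempty set $Z\subset U$, with at most $N_1=N_1(N,D,b)$ points, such that
\[f(z)\ge\dist(z,Z)^{D+1}\qquad\text{for all }z\in U.\]
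\end{lemma}

\begin{proof}
Put $\varrho=f^{1/(D+1)}$. Call a finite set $E\subset U$ \emph{scattered} if $|z-z'|>\varrho(z)\vee\varrho(z')$ for all distinct $z,z'\in E$. We first bound the size of such sets.

For $z_*\in U$ and $T$ as in \eqref{eq:approx}, consider the set of radii
\[\mathcal{R}=\big\{|z-z_*|:\ z\in U,\ T(z)\le\tfrac32|z-z_*|^{D+1}\big\}.\]
By (S1), it has at most $n_0=n_0(N,D,b)$ connected components. Let $N_1=\kappa_b^{n_0}$ and suppose that a scattered set $E$ has more than $N_1$ points. By the pigeonhole principle there are sets $E=E_0\supset\dots\supset E_{n_0}$ with $\diam E_{i+1}\le\frac14\diam E_i$ and $|E_{n_0}|\ge2$. Choose $z_*\in E_{n_0}$, let $z_i$ be a point of $E_i$ farthest from $z_*$, and put $\delta_i=|z_i-z_*|$. As $\frac12\diam E_i\le\delta_i\le\diam E_i$, we have $0<\delta_{i+1}\le\delta_i/2$.

Since $E$ is scattered, $f(z_i)\le\delta_i^{D+1}$, and so $\delta_0,\dots,\delta_{n_0}\in\mathcal{R}$. Two of these numbers lie in the same component. Hence $\mathcal{R}\supset[\delta_i/2,\delta_i]$ for some $i$. Take $q$ radii in this interval with spacing $\delta_i/(2q)$, and points of $U$ witnessing that they belong to $\mathcal{R}$. These points are $\delta_i/(2q)$-separated, and at each of them
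\[f\le2\delta_i^{D+1}<c\,\big(\delta_i/(2q)\big)^D .\]
This contradicts the hypothesis. So scattered sets have at most $N_1$ points.

Now go through any finite subset of $U$ in order of increasing $\varrho$, and keep a point $z$ if its distance to the points already kept exceeds $\varrho(z)$. The kept points form a scattered set, and each point $z$ of the finite subset is within $\varrho(z)$ of one of them. Therefore the compact sets
\[\{(\zeta_1,\dots,\zeta_{N_1})\in U^{N_1}:\ \min_i|z-\zeta_i|\le\varrho(z)\},\qquad z\in U,\]
have the finite intersection property. Any element of their intersection gives $Z$.
\end{proof}

\subsection{Approximation of a minimum}

\begin{lemma}\label{lem:approx}
Under (a) or (b), there are $\delta>0$ and $N=N(a,b,d,q,D)$ such that all the functions $F(x,\cdot)$ and $F(\cdot,y)$ are $N$-approximable on every box of diameter at most $\delta$.
\end{lemma}

\begin{proof}
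By symmetry, we only consider $F(x,\cdot)$ and a base point $y_*$. In case (a), take the Taylor polynomial of degree $D+1$. Its error is at most $C|y-y_*|^{D+2}$, which gives \eqref{eq:approx} for small $\delta$.

In case (b), let $f(z)=G(x,y_*,z)-F(x,y_*)\ge0$. Fix a finite atlas of $\cM$. By Taylor's formula and \eqref{eq:Hb}, there is $\eta_1>0$, independent of $x$ and $y_*$, such that each ball of radius $\eta_1$ lies in a coordinate box on which Lemma \ref{lem:loj} applies to $f$, with a possibly smaller constant. By \eqref{eq:Hb}, the set $\{f<c\eta_1^D\}$ contains no $\eta_1$-separated $q$-tuple. So it is covered by fewer than $q$ such boxes $U_l$. Let $Z_l\subset U_l$ be the sets given by Lemma \ref{lem:loj}.

Let $L$ be twice the Lipschitz constant of $G$. If $z$ minimizes $G(x,y,\cdot)$, then $f(z)\le L|y-y_*|$. When $L\delta<c\eta_1^D$, it follows that $z$ lies in some $U_l$, and that $|z-\zeta|^{D+1}\le L|y-y_*|$ for some $\zeta\in Z_l$. Thus
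\[
F(x,y)=\min_l\ \min_{\zeta\in Z_l}\ \min\big\{G(x,y,z):\ z\in U_l,\ |z-\zeta|^{D+1}\le L|y-y_*|\big\}.
\]
Define $T(y)$ by the same formula, with $G(x,\cdot,\cdot)$ replaced by its Taylor polynomial of degree $(D+1)(D+2)-1$ at $(y_*,\zeta)$. The error made on each term is at most
\[C\big(|y-y_*|+|z-\zeta|\big)^{(D+1)(D+2)}\le C|y-y_*|^{D+2},\]
so \eqref{eq:approx} holds for small $\delta$. By (S1), the complexity of $T$ is bounded in terms of $b,d,q,D$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:det}}

Fix boxes $\cX'\subset\cX$ and $\cY'\subset\cY$ of diameter at most $\delta$. The \emph{pattern} of a point $y$ on $(x_1,\dots,x_Q)$ is the set $\{i:F(x_i,y)\le0\}$. The pattern of $x$ on $(y_1,\dots,y_Q)$ is defined in the same way.

\begin{lemma}\label{lem:count}
If $\delta$ is small enough, there is $C_1=C_1(a,b,d,q,D)$ with the following property. Let $Q\ge q$ and $\eta>0$. The points of a subset of $\cY'$ of diameter at most $2\eta$ have at most $C_1Q^{2q+a+b}$ patterns on any $\eta$-separated tuple $(x_1,\dots,x_Q)$ of $\cX'$. The same holds with $\cX'$ and $\cY'$ exchanged.
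\end{lemma}

\begin{proof}
The subset lies in a box $U\subset\cY'$ of diameter at most $2\sqrt b\,\eta$. For each set $I$ of $q$ indices, let $f_I=\max_{i\in I}|F(x_i,\cdot)|$. By Lemma \ref{lem:approx}, $f_I$ is approximable on $U$ with bounded complexity. For $\by\in U^q$ we have $\eta\ge\sep\by/(2\sqrt b)$, so \eqref{eq:H} gives
\[\max_jf_I(y_j)\ge c(2\sqrt b)^{-D}(\sep\by)^D.\]
For small $\delta$, Lemma \ref{lem:loj} provides a set $Z_I$ for $f_I$. The union $Z$ of these sets has at most $CQ^q$ points.

Let $y\in U$, and let $y_*$ be a point of $Z$ nearest to $y$. Then $f_I(y)\ge|y-y_*|^{D+1}$ for every $I$. In other words, $|F(x_i,y)|\ge|y-y_*|^{D+1}$ for all but at most $q-1$ indices $i$. Outside these exceptions, the approximation $T_i$ of $F(x_i,\cdot)$ at $y_*$ satisfies $|T_i(y)-F(x_i,y)|\le\frac12|F(x_i,y)|$, so the two numbers have the same sign.

The pattern of $y$ is therefore determined by $y_*$, by the set $\{i:T_i(y)\le0\}$, and by a list of fewer than $q$ corrections. By (S2), there are at most $CQ^q\cdot CQ^b\cdot CQ^q$ possibilities.
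\end{proof}

Choose $Q\ge q$ such that $C_1Q^{2q+a+b+1}<2^Q$, and let $V=Q\kappa_b2^Q$. Suppose that a set $Y\subset\cY'$ with $|Y|>V$ is shattered using parameters in $\cX'$.

Among the subsets of $Y$ with $2^Q$ points, let $Y_0$ have the least diameter, and call this diameter $\eta$. A set of diameter $\eta/2$ contains fewer than $2^Q$ points of $Y$, so a ball of radius $\eta$ contains at most $\kappa_b2^Q$ of them. Hence we can pick successively $Q$ points of $Y\setminus Y_0$ that form an $\eta$-separated set $Y_1$.

Label the points of $Y_0$ as $y_I$, $I\subset\{1,\dots,Q\}$, and define
\[\cX_i=\{x\in\cX':\ \text{for all }I,\ F(x,y_I)\le0\iff i\in I\},\qquad 1\le i\le Q .\]
Since $Y$ is shattered, the points of each $\cX_i$ have all $2^Q$ patterns on $Y_1$. By Lemma \ref{lem:count} and the choice of $Q$, the set $\cX_i$ cannot be covered by $Q$ balls of radius $\eta$. So we can choose successively $x_i\in\cX_i$ such that $(x_1,\dots,x_Q)$ is $\eta$-separated.

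The pattern of $y_I$ on this tuple is $I$. Thus the points of $Y_0$, a set of diameter $\eta$, have $2^Q$ patterns on it. This contradicts Lemma \ref{lem:count}, and proves the bound $V$. By Lemma \ref{lem:patch}, $\cS(F)$ is a VC class. In case (a), the conditions imposed on $\delta$ involve only the quantities listed in the proposition.\hfill$\Box$

\section{Perturbations by random conformal factors}\label{sec:rand}

We now prove Proposition \ref{prop:rand}. Set
\[
s=4d+2,\quad q=4s^2,\quad p=13s^2+5,\quad D=(4d+10)p+1,
\]
and, for small $\eta>0$, put $w=\eta^p$ and $\eps=\eta^D$. Fix $A$, and $r_*$ as in (G1)--(G3). We say that $g$ is \emph{$\eta$-degenerate} if one of the following occurs:
\begin{itemize}
\item[(D1)] there are $\eta$-separated tuples $\bx,\by\in\cM^q$ with $\diam\bx\le r_*/2$, and $\ell\in\R^q$, such that $|\rho(x_i,y_j)-\ell_i|\le\eps$ for all $i,j$;
\item[(D2)] there are $x,y$ with $\rho(x,y)\ge30r_*$ and an $\eta$-separated $\bz\in\cM^q$ such that $\rho(x,z_i)\vee\rho(z_i,y)\le\frac12\rho(x,y)+\eps$ for all $i$.
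\end{itemize}

\begin{lemma}\label{lem:scale}
Let $k\ge d+4$, $g_0\in\cC^k$ and $A,A'\ge1$. There is $\eta_*=\eta_*(g_0,k,A,A')>0$ with the following property. If $\eta\le\eta_*$, if $\mathbb{E}\|u\|_{\cC^k}\le A'$, and if
\begin{equation}\label{eq:sigma}
\sigma_j\ge\omega_j^{-(k+d+2)}/A'\qquad\text{whenever }\omega_j\le1/w,
\end{equation}
then
\[\mathbb{P}\big(\|u\|_{\cC^4}\le A,\ \|u\|_{\cC^k}\le A',\ g\text{ is $\eta$-degenerate}\big)\le\sqrt\eta .\]
\end{lemma}

The proof discretizes the degenerate configurations and removes them with perturbations of interpolation type, in the spirit of Kaloshin and Hunt \cite{KH}. There are three steps.
\begin{itemize}
\item[] Step I: extract from a degenerate configuration a family of almost minimizing curves, with twice as many prescribed lengths as free parameters.
\item[] Step II: show that these lengths can be moved almost independently.
\item[] Step III: conclude with the Borel--Cantelli lemma.
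\end{itemize}
In Steps I and II, constants depend only on $\cM,g_0,k,A,A'$, and $\eta$ is small in terms of these. The events we use are projections of Borel sets, hence measurable for the completed probability.

\subsection{Step I: discretization}

Fix an $\eps$-net of $\cM$ for the induced metric, with at most $C\eps^{-d}$ points. A \emph{list} of size $\nu$ is a family $(x_i,y_i,\ell_i)_{i\le\nu}$, with $x_i,y_i$ in the net and $\ell_i\in\eps\mathbb{Z}\cap[0,C]$. We say that $g$ \emph{realizes} the list if there are unit speed curves $\gamma_i$ from $x_i$ to $y_i$, with initial velocities $v_i$, such that:
\begin{itemize}
\item[(R1)] $\rho(x_1,x_i)\le r_*$, and both $\rho(x_i,y_i)$ and the length of $\gamma_i$ are within $C_0\eps$ of $\ell_i$;
\item[(R2)] $\gamma_i$ has length at least $\eta^4$, and $\gamma_i(t)=\exp_{x_i}(tv_i)$ for all $t\le10r_*$ in its domain;
\item[(R3)] $\psi_j(\gamma_i(t))\ge\eta^{13}$ for $j\ne i$ and $t\in[\eta^4/2,\eta^4]$, where
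\begin{equation}\label{eq:psi}
\psi_j(z)=|\exp_{x_j}^{-1}z|_g^2-\langle\exp_{x_j}^{-1}z,v_j\rangle_g^2 .
\end{equation}
\end{itemize}
Here $C_0$ is a large enough constant. Notice that $\psi_j(z)$ is the squared distance from $\exp_{x_j}^{-1}z$ to the line $\R v_j$.

\begin{lemma}\label{lem:lists}
For each $\nu\in\{s,s^2\}$ there is a deterministic set of at most $C\eps^{-\nu/2}$ lists of size $\nu$, such that every $\eta$-degenerate metric with $\|u\|_{\cC^4}\le A$ realizes a list from one of these two sets.
\end{lemma}

\begin{proof}
Assume (D1). Move the points to the net and the $\ell_i$ to $\eps\mathbb{Z}$. The tuples remain $\eta/2$-separated, and now $|\rho(x_i,y_j)-\ell_i|\le C_0\eps$. In particular $\ell_i\ge\eta/5$. Let $\gamma_{ij}$ be a minimizing geodesic from $x_i$ to $y_j$, with initial velocity $v_{ij}$. By (G2), $|v_{ij}-v_{ij'}|\ge c\eta$ for $j\ne j'$. So, for each $i$, at most two of the vectors $v_{ij}$ make an angle less than $\eta^2$ with any given line.

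Keep only $x_1,\dots,x_s$. Discard $j$ if, for some $i\ne i'$, the vector $v_{ij}$ makes an angle less than $\eta^2$ with the line spanned by $\exp_{x_i}^{-1}x_{i'}$. At least $q-2s^2=2s^2$ indices remain. Now select remaining indices $j$ one at a time, each time discarding those $j'$ such that, for some $i$, the vector $v_{ij'}$ makes an angle less than $\eta^2$ with $\R v_{ij}$. Each selection uses up at most $2s$ indices, so we can select $s$ of them.

The $s^2$ resulting geodesics satisfy (R1) and (R2). For (R3), let $z=\gamma_{ij}(t)$ with $t\in[\eta^4/2,\eta^4]$. If $j'\ne j$, then $\psi_{ij'}(z)\ge t^2\sin^2(\eta^2)\ge\eta^{13}$. If $i'\ne i$, then $\psi_{i'j'}(x_i)^{1/2}\ge(\eta/2)\sin(\eta^2)$ for every selected $j'$. As $\psi_{i'j'}^{1/2}$ is Lipschitz by (G2), we get $\psi_{i'j'}(z)\ge c\eta^6$. The list is determined by $2s$ points of the net and $s$ lengths, which leaves $C\eps^{-(2d+1)s}=C\eps^{-s^2/2}$ possibilities.

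Assume (D2). Move $x,y$ to the net, and round $\rho(x,y)$ to $\ell\in\eps\mathbb{Z}$. Let $\gamma_i$ be a minimizing geodesic from $x$ to $z_i$ followed by one from $z_i$ to $y$. Both parts have length $\ell/2+O(\eps)\ge10r_*$, so (R1) and (R2) hold. The initial velocities are again $c\eta$-separated. We select $s$ of them whose lines make angles at least $\eta^2$, which gives (R3). There are $C\eps^{-(2d+1)}=C\eps^{-s/2}$ choices for $(x,y,\ell)$.
\end{proof}

\subsection{Step II: anti-concentration of the lengths}

The directions in which we want to perturb $u$ depend on the geodesics, hence on $u$ itself. To remove this dependence, let $\theta=\eta w$ and write
\[u=u'+\theta u'',\]
where $u'/\sqrt{1-\theta^2}$ and $u''$ are independent copies of $u$. Consider the event
\[\mathcal{E}=\{\|u\|_{\cC^4}\le A,\ \|u\|_{\cC^k}\le A',\ \|u''\|_{\cC^k}\le1/\eta\},\]
on which $\|u-u'\|_{\cC^k}\le w$.

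\begin{lemma}\label{lem:anti}
For every list of size $\nu\in\{s,s^2\}$,
\[\mathbb{P}(\mathcal{E}\cap\{g\text{ realizes the list}\})\le\big(C\eps\,w^{-(2d+5)}\big)^\nu .\]
\end{lemma}

\begin{proof}
We condition on $u'$ and put $g'=e^{2u'}g_0$. We may assume that $\|u'\|_{\cC^4}\le A+1$ and $\|u'\|_{\cC^k}\le A'+1$. Choose a $w$-net of the $g'$-unit sphere at each $x_i$. At the cost of a factor $(Cw^{1-d})^\nu$, we may fix vectors $v_i'$ in these nets and consider only the event $\mathcal{E}'$ that $\mathcal{E}$ occurs and that $g$ realizes the list with $|v_i-v_i'|\le Cw$ for all $i$. We may also assume that $\mathcal{E}'$ is nonempty.

\emph{Construction of the perturbations.} Define $\psi_j'$ by \eqref{eq:psi} with $g',v_j'$ in place of $g,v_j$. Let $\chi\ge0$ be a fixed smooth function of the squared $g'$-distance to $x_1$, equal to $1$ up to distance $2r_*$ and to $0$ beyond distance $3r_*$. Set
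\[
\Phi_i=\chi\prod_{j\ne i}\psi_j'\ \ge0,\qquad \phi_i=\sum_{\omega_j\le1/w}\langle\Phi_i,e_j\rangle e_j .
\]
These functions do not depend on $u''$. By (G3), $\|\Phi_i\|_{\cC^{k-1}}\le C$. Since $k-2>d/2$,
\[\|\phi_i-\Phi_i\|_\infty\le C\|\phi_i-\Phi_i\|_{H^{k-2}}\le Cw\|\Phi_i\|_{H^{k-1}}\le Cw .\]
By \eqref{eq:sigma}, the vector $\hat\phi_i=(\langle\Phi_i,e_j\rangle/\sigma_j)_{\omega_j\le1/w}$ satisfies
\begin{equation}\label{eq:CM}
|\hat\phi_i|\le A'w^{-(d+3)}\|\Phi_i\|_{H^{k-1}}\le Cw^{-(d+3)} .
\end{equation}

Take any outcome in $\mathcal{E}'$, with its curves $\gamma_i$. By (G3), $|\psi_j'-\psi_j|\le Cw$ on the support of $\chi$, which lies in $B(x_j,5r_*)$. By (R1), $\rho(x_i,\gamma_i(t))\ge t-2C_0\eps$. So $\gamma_i$ can meet the support of $\chi$ only at times $t\le10r_*$, and at those times $\psi_i(\gamma_i(t))=0$ by (R2). Hence
\[|\phi_j|\le Cw\ \text{ on }\gamma_i\quad(j\ne i),\qquad \phi_i\ge-Cw\ \text{ on }\gamma_i .\]
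By (R3), $\Phi_i\ge(\eta^{13}/2)^{\nu-1}$ on the arc $J_i=\gamma_i([\eta^4/2,\eta^4])$. It follows that, if $\alpha\in\R^\nu$ and $\alpha_i=\max_j|\alpha_j|$, the function $\phi=\sum_j\alpha_j\phi_j$ satisfies
\begin{equation}\label{eq:dominant}
\phi\ge-Cw\,\alpha_i\ \text{ on }\gamma_i,\qquad \phi\ge\eta^{13s^2}\alpha_i\ \text{ on }J_i .
\end{equation}
In particular, the $\phi_j$ are linearly independent.

\emph{Comparison of two metrics.} Let $u$ and $\tilde u$ come from two outcomes in $\mathcal{E}'$, with $u-\tilde u=\phi=\sum_j\alpha_j\phi_j$. We claim that
\begin{equation}\label{eq:diam}
\max_j|\alpha_j|\le2C_0\eps/w .
\end{equation}
Exchanging $u$ and $\tilde u$ if necessary, assume that $\alpha_i=\max_j|\alpha_j|$. Let $\gamma_i$ be the curve attached to $u$, and let $L$ and $\tilde L$ be its lengths for $g$ and for $\tilde g=e^{2\tilde u}g_0$. By (R1) for $g$, we have $L\le\ell_i+C_0\eps$. Since $\tilde L$ is at least the $\tilde g$-distance from $x_i$ to $y_i$, (R1) for $\tilde g$ gives $\tilde L\ge\ell_i-C_0\eps$. On the other hand $|\phi|\le2w\le1$, so $1-e^{-\phi}$ is at least $\phi/2$ where $\phi\ge0$ and at least $2\phi$ elsewhere. By \eqref{eq:dominant},
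\[
2C_0\eps\ge L-\tilde L=\int_0^L\big(1-e^{-\phi(\gamma_i(t))}\big)\dd t\ge\big(\tfrac14\eta^{13s^2+4}-Cw\big)\alpha_i\ge w\,\alpha_i .
\]
This proves \eqref{eq:diam}. Neither uniqueness of the geodesics nor differentiability of $\rho$ with respect to $u$ was needed.

\emph{Gaussian estimate.} Let $\xi''$ be the standard Gaussian vector of the variables $\xi_j''$, $\omega_j\le1/w$, that define $u''$. Write its orthogonal projection on the span of the $\hat\phi_i$ as $\sum_i\tau_i\hat\phi_i$. Then $u''=\sum_i\tau_i\phi_i+u^\perp$, with $u^\perp$ independent of $\tau$. The density of $\tau$ is bounded by the square root of the Gram determinant of the $\hat\phi_i$, and so by $\prod_i|\hat\phi_i|$. Given $u^\perp$, \eqref{eq:diam} confines the values of $\tau$ for which $\mathcal{E}'$ occurs to a cube of side $C\eps/(w\theta)$. By \eqref{eq:CM},
\[\mathbb{P}(\mathcal{E}'\mid u')\le\big(C\eps\,w^{-(d+4)}\theta^{-1}\big)^\nu .\]
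We multiply by $(Cw^{1-d})^\nu$ and use $\theta\ge w^2$ to obtain the lemma.
\end{proof}

By Lemmas \ref{lem:lists} and \ref{lem:anti}, and Markov's inequality for $\|u''\|_{\cC^k}$, the probability in Lemma \ref{lem:scale} is at most
\[
A'\eta+C\sum_{\nu\in\{s,s^2\}}\big(\eps\,w^{-(4d+10)}\big)^{\nu/2}=A'\eta+C\sum_{\nu\in\{s,s^2\}}\eta^{\nu/2}\le\sqrt\eta .
\]
This proves Lemma \ref{lem:scale}.

\subsection{Step III: conclusion}

Under Assumption \ref{hyp}, apply Lemma \ref{lem:scale} to dyadic values of $\eta$, with $A=A'$ any integer larger than $1/\sigma$ and $\mathbb{E}\|u\|_{\cC^k}$. By the Borel--Cantelli lemma, almost surely on $\{\|u\|_{\cC^k}\le A\}$, there is $\eta_0$ such that $g$ is not $\eta$-degenerate for any dyadic $\eta\le\eta_0$.

Given tuples with separation $\eta'>0$, use the largest dyadic $\eta\le\eta'\wedge\eta_0$. It satisfies $\eta\ge c\eta'$, because $\cM$ is bounded. This gives part i of Proposition \ref{prop:rand} with $r=r_*/2$, and part ii when $\rho(x,y)\ge30r_*$. When $\rho(x,y)<30r_*$, some $z_i$ is at distance at least $\frac12\sep\bz$ from the midpoint. Then \eqref{eq:convex} gives
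\[4\big(\rho(x,z_i)\vee\rho(z_i,y)\big)^2-\rho(x,y)^2\ge\tfrac12(\sep\bz)^2,\]
and part ii follows by factoring the left hand side. Letting $A\to\infty$ ends the proof for finite $k$.

Now let $g_0$ be smooth. We take
\[\sigma_j=\omega_j^{-(k+d+1)}\qquad\text{for }\Lambda_k\le\omega_j<\Lambda_{k+1},\quad k\ge d+4,\]
where $\Lambda_{d+4}=1$ and the increasing sequence $(\Lambda_k)$ is built by induction. Once $\Lambda_k$ is fixed, \eqref{eq:sob} gives $\mathbb{E}\|u\|_{\cC^k}\le m_k$ for some $m_k\ge1$ that does not depend on the later choices. Put $A_k'=k^2m_k$. Choose $\eta_k\le\eta_{k-1}/2$, with $\eta_{d+3}=1$, such that $\eta_k\le\eta_*(g_0,k,A,A_k')$ for $A=1,\dots,k$. Then choose $\Lambda_{k+1}>\Lambda_k\vee\eta_k^{-p}$.

Almost surely, $u$ is smooth and $\|u\|_{\cC^k}\le A_k'$ for all large $k$. If $\eta_{k+1}<\eta\le\eta_k$, then $1/w<\Lambda_{k+2}$, so \eqref{eq:sigma} holds. For each integer $A$, Lemma \ref{lem:scale} therefore applies to every small dyadic $\eta$, with this $k$ and $A'=A_k'$. We conclude as before, on the event $\{\|u\|_{\cC^4}\le A\}$. Proposition \ref{prop:rand} is proved, and Theorem \ref{th:main} with it.

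\subsection{Proof of Corollary \ref{cor}}

Write $K=K_1-K_2$, with $K_1,K_2$ bounded, nonnegative, nonincreasing and vanishing on $(1,\infty)$. For $t>0$, the set $\{K_i(\rho(x,\cdot)/h)>t\}$ is empty, or is an open or closed ball contained in $B(x,h)$. By Taylor's formula in $\R^m$, we have $f(y)-f(x)=T(y)+O(h^3)$ on $B(x,h)$, where $T$ is a polynomial of degree at most $2$ and $|T|\le Ch$ on that ball.

Let $\cS$ be the class of intersections of an open or closed geodesic ball with the positivity set of a polynomial of degree at most $2$. Open balls cut out no new subsets of a finite set, so $\cS$ is a VC class by Sauer's lemma. By Lemma \ref{lem:vapnik} and since $\pi\ge(\log n)/n$, with probability at least $1-n^{-2}$,
\[|P_n(S)-P(S)|\le C\sqrt{\pi\log n/n}\qquad\text{for all }S\in\cS\text{ with }S\subset B(x,h),\]
simultaneously for all admissible $x$ and $h$. Each function $K_i(\rho(x,\cdot)/h)\,T^\pm$ is an integral of indicators of such sets, against a measure of mass at most $Ch$. So $T$ contributes at most $Ch\sqrt{\pi\log n/n}$ to the integral in \eqref{eq:cor}. The remainder contributes at most $Ch^3(P_n+P)(B(x,h))\le Ch^3\pi$. Dividing by $\pi h^2$ gives \eqref{eq:cor}.\hfill$\Box$

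\section{Small balls under curvature bounds}\label{sec:every}

\begin{proof}[Proof of Theorem \ref{th:every} i for $d=2$]
Suppose that $y_1,\dots,y_5$ are shattered. They lie in a ball $B(x_0,h)$. For each pair of them, choose a ball cutting out this pair, and join its center to the two points by minimizing geodesics. This maps the complete graph on five vertices continuously into the disc $B(x_0,2h)$. By the van Kampen--Flores theorem \cite[Section 5.1]{Mat}, the images of two edges with no common vertex meet. After relabeling, there are balls $B(x,r)$, containing $y_1$ but not $y_2$, and $B(x',r')$, containing $y_2$ but not $y_1$, such that the geodesics from $x$ to $y_1$ and from $x'$ to $y_2$ meet. The triangle inequality through the meeting point gives the contradiction
\[r+r'<\rho(x,y_2)+\rho(x',y_1)\le\rho(x,y_1)+\rho(x',y_2)\le r+r'.\qedhere\]
\end{proof}

In $\R^3$, three distinct unit spheres have at most two common points. We need a stable form of this fact. Let $F_0(x,y)=|x-y|^2-1$ on $[-5,5]^3\times[-5,5]^3$.

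\begin{lemma}\label{lem:three}
There are $c,\delta>0$ such that, if $\|F-F_0\|_{\cC^7}\le\delta$, then
\[\max_{i,j}|F(x_i,y_j)|\ge c\,(\sep\bx\wedge\sep\by)^5\]
for all triples $\bx,\by$ in $[-4,4]^3$ of diameter at most $\delta$.
\end{lemma}

\begin{proof}
Otherwise there are functions $F_n\to F_0$ in $\cC^7$ and triples $\bx,\by$, depending on $n$, whose diameters tend to $0$ and such that $F_n(x_i,y_j)=o(\eta^5)$, where $\eta=\sep\bx\wedge\sep\by>0$. Along a subsequence, $x_i\to\bar x$ and $y_j\to\bar y$ with $|\bar x-\bar y|=1$, and $(x_1-x_2)/|x_1-x_2|\to e$. The functions
\[L_n(y)=\frac{F_n(x_1,y)-F_n(x_2,y)}{|x_1-x_2|}\]
converge in $\cC^6$ to $2\langle e,\bar x-y\rangle$. As $L_n(y_j)=o(\eta^4)$, the vector $e$ is orthogonal to $\bar x-\bar y$. So the limit of $(F_n(x_1,\cdot),L_n)$ is a submersion at $\bar y$, and its zero set is a unit circle centered at $\bar x$. Parameterize this circle by arclength as $\beta$, with $\beta(0)=\bar y$.

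By the implicit function theorem, there are curves $\beta_n\to\beta$ in $\cC^4$ near $0$, and numbers $t_j\to0$, such that $y_j=\beta_n(t_j)+o(\eta^4)$. The $t_j$ are $\eta/2$-separated. In the same way, $x_i=\alpha_n(s_i)+o(\eta^4)$, where $\alpha_n\to\alpha$ and $\alpha$ is a unit circle centered at $\bar y$, with $\alpha(0)=\bar x$.

The function $F_n(\alpha_n(s),\beta_n(t))$ is $o(\eta^4)$ at the nine points $(s_i,t_j)$. So its divided difference of order two in each variable tends to $0$. But by the $\cC^4$ convergence, this divided difference tends to
\[
\tfrac14\,\partial_s^2\partial_t^2F_0(\alpha(s),\beta(t))\big|_{s=t=0}=-\tfrac12\langle\alpha''(0),\beta''(0)\rangle=-\tfrac12\langle\bar y-\bar x,\bar x-\bar y\rangle=\tfrac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:every} i for $d=3$]
For small $h$, a set shattered by $\cB_h(g)$ lies in some $B(x_0,h)$, and is shattered by balls centered in $B(x_0,3h)$. Identify $T_{x_0}\cM$ with $\R^3$ and let
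\[F(x,y)=h^{-2}\rho\big(\exp_{x_0}(hx),\exp_{x_0}(hy)\big)^2-1 .\]
Below the injectivity radius, the derivatives of the metric in normal coordinates are controlled by the curvature and its covariant derivatives. Hence $F\to F_0$ in $\cC^7$ as $h\to0$, at a rate depending only on the quantities in the statement. By Lemma \ref{lem:three}, Proposition \ref{prop:det} (a) applies on products of small boxes of $[-4,4]^3$, with $q=3$, $D=5$ and absolute constants. Lemma \ref{lem:patch} then gives the absolute bound $V_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:every} ii]
Place disjoint $g_0$-balls of radii $2h_l$ along a short geodesic in the open set of constant curvature. In the $l$-th ball, use projective coordinates centered at its center. In these coordinates, minimizing geodesics are straight segments and the orthogonal group acts by isometries.

Let $\Gamma$ be the centered circle of Euclidean radius $\tau$ in the plane of the first two coordinates. For $i\ge1$, let $t_i=\frac12+\frac1{2i}$ and
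\[
x_i=(0,0,\tau t_i)\ \text{ if }d=3,\qquad x_i=(0,0,\tau\cos t_i,\tau\sin t_i,0,\dots,0)\ \text{ if }d\ge4 .
\]
The second choice is the Lenz configuration from the unit distance problem. By symmetry, all points of $\Gamma$ are at the same $g_0$-distance $R_i$ from $x_i$, and $R_i$ does not depend on $i$ when $d\ge4$. Choose $\tau$ so that $\max_iR_i=h_l$.

Let $\mathcal{K}_i$ be the cone made of the segments from $x_i$ to $\Gamma$, and $\Gamma_i=\frac12(x_i+\Gamma)$ its middle circle. Since $t_i$ is isolated in the closure of the sequence, $\Gamma_i$ is at a positive distance from $\bigcup_{j\ne i}\mathcal{K}_j$. Let $(S_i)$ enumerate the finite unions of closed arcs of $\Gamma$ whose endpoints have rational angles. Let $u_i\ge0$ be the product of two smooth functions. The first depends only on the polar angle of the first two coordinates, and vanishes exactly at the angles of $S_i$. The second is positive on $\Gamma_i$, and is supported in the $l$-th ball, away from the other cones and from the set where the polar angle is undefined.

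Let $u$ be the sum of all these functions, over $i$ and $l$, with positive coefficients so small that the series converges in $\cC^\infty$ and $g=e^{2u}g_0$ lies in the given neighborhood. We claim that
\begin{equation}\label{eq:trace}
B(x_i,R_i)\cap\Gamma=S_i\qquad\text{for the metric }g .
\end{equation}
If $y\in S_i$, then $u$ vanishes on the segment $[x_i,y]$, so $\rho(x_i,y)\le R_i$. Conversely, let $y\in\Gamma$ with $\rho(x_i,y)\le R_i$. As $g\ge g_0$, a $g$-minimizing curve from $x_i$ to $y$ has $g_0$-length at most $R_i$. So it is the segment $[x_i,y]$, and $u$ vanishes on it. Looking at the point where the segment meets $\Gamma_i$, we get $y\in S_i$.

By \eqref{eq:trace}, every finite subset of $\Gamma$ is shattered. Let $P$ be the uniform law on $\Gamma$. For any sample, there are sets $S_i$ that avoid it and have $P(S_i)$ arbitrarily close to $1$. This is \eqref{eq:fail}.
\end{proof}

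\begin{remark}
For these metrics, \eqref{eq:cor} fails for every constant $C$. Take $K=\mathbf{1}_{[0,1]}$, $x=x_i$ and $h=R_i$, where $S_i$ avoids the sample and $P(S_i)\ge\frac12$. Let $f$ extend a fixed small multiple of the coordinate in the direction of $x_i$. The left hand side is at least $c/h$, whereas the right hand side is at most $2Ch$ for large $n$. These bounds are incompatible for large $l$.
\end{remark}

\section{Generic smooth families}\label{sec:generic}

For an unconstrained function, \eqref{eq:H} follows from an open condition on Taylor polynomials. We use Kergin interpolation to handle colliding points, an idea that appears in \cite{GS,AL} in the study of zeros of Gaussian fields.

\begin{proof}[Proof of Theorem \ref{th:generic}]
Let $q=a+b+1$, and let $\cP$ be the space of polynomials of degree at most $q-1$ in each of $x$ and $y$. If $\bx\in\cX^q$ and $\by\in\cY^q$ are $\eta$-separated, with $\eta>0$, the polynomial
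\[
L_{ij}(x,y)=\prod_{i'\ne i}\frac{\langle x-x_{i'},x_i-x_{i'}\rangle}{|x_i-x_{i'}|^2}\prod_{j'\ne j}\frac{\langle y-y_{j'},y_j-y_{j'}\rangle}{|y_j-y_{j'}|^2}
\]
belongs to $\cP$ and has norm at most $C\eta^{-2(q-1)}$. It equals $1$ at $(x_i,y_j)$ and $0$ at the other points of the grid $\bx\times\by$. So vanishing on the grid imposes $q^2$ independent linear conditions, while the grid has $q(a+b)=q^2-q$ parameters. By (S3), the closure $\Sigma$ of the set of elements of $\cP$ that vanish on some such grid is semialgebraic, of dimension at most $\dim\cP-q$.

Let $T_{x,y}F\in\cP$ be the Taylor polynomial of $F$ at $(x,y)$, of degree $q-1$ in each of the two variables. The set
\[\mathcal{O}=\{F\in\cC^k:\ T_{x,y}F\notin\Sigma\ \text{ for all }(x,y)\in\cX\times\cY\}\]
is open, by compactness. For $p\in\cP$, we have $T_{x,y}(F+p)=T_{x,y}F+p$. So the polynomials $p$ with $F+p\notin\mathcal{O}$ form the image of $\Sigma\times\cX\times\cY$ under a Lipschitz map. This image has Hausdorff dimension at most $\dim\cP-q+a+b<\dim\cP$, and is therefore negligible. In particular, $\mathcal{O}$ is dense.

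Let $F\in\mathcal{O}$, and let $I\in\cP$ be obtained by applying the Kergin operator of Lemma \ref{lem:kergin} in $x$, at the nodes $\bx$, and in $y$, at the nodes $\by$. Then $I=F$ on the grid. Moreover, $I$ is continuous in the nodes, and equals $T_{x,y}F$ when they all coincide. Hence $\dist(I,\Sigma)\ge c>0$ when $\bx$ and $\by$ have small enough diameter. As $I-\sum_{i,j}F(x_i,y_j)L_{ij}\in\Sigma$, we obtain \eqref{eq:H} on products of small boxes, with $D=2(a+b)$. Since $k\ge D+2$, Proposition \ref{prop:det} (a) and Lemma \ref{lem:patch} show that $\cS(F)$ is a VC class.

For the last assertion, let $a=1$ and $b=k+2$. Write $y=(y_0,\dots,y_k,t)$ and consider the $\cC^k$ function
\[F(x,y)=\sum_{i=0}^ky_ix^i+|x|^{k+1/2}\sin(t\log|x|) .\]
Let $v$ be smooth, with all partial derivatives of order at most $k$ bounded by $1$. For each $t$, Brouwer's theorem gives a point $y(t)\in\cY$ with last coordinate $t$ and with $y_i=-\partial_x^iv(0,y)/i!$ for $0\le i\le k$. Then
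\[(F+v)(x,y(t))=|x|^{k+1/2}\sin(t\log|x|)+O(|x|^{k+1}).\]
Take $t_1,\dots,t_N$ rationally independent. By Kronecker's theorem, the vector $(\sin(t_j\log x))_j$ approaches any prescribed element of $\{-1,1\}^N$ along a sequence $x\to0$. So $\cS(F+v)$ shatters $y(t_1),\dots,y(t_N)$, and has infinite VC dimension. The functions $F+v$ are dense in a $\cC^k$ neighborhood of $F$, which ends the proof.
\end{proof}

\appendix

\section{Some facts on VC classes}

By Sauer's lemma, a class of VC dimension $V$ cuts out at most $(N+1)^V$ subsets of a set of $N$ points.

\begin{lemma}\label{lem:patch}
Suppose that $\cX$ and $\cY$ are each covered by $N$ sets, and that the restriction of $F$ to each of the $N^2$ products defines a class of VC dimension at most $V$. Then $\vc(\cS(F))$ is bounded in terms of $N$ and $V$.
\end{lemma}

\begin{proof}
If a shattered set has $t$ points in one of the pieces of $\cY$, Sauer's lemma gives $2^t\le N(t+1)^V$. This bounds $t$, and there are $N$ pieces.
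\end{proof}

The next statement follows from the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}.

\begin{lemma}\label{lem:vapnik}
Let $\cS$ be a measurably parameterized class of sets with VC dimension $V$, let $\delta\in(0,1)$, and put $\beta^2=4\big(V\log(2n+1)+\log(8/\delta)\big)/n$. For every law $P$, with probability at least $1-\delta$,
\[|P_n(S)-P(S)|\le\beta\sqrt{P(S)}+\beta^2\qquad\text{for all }S\in\cS .\]
\end{lemma}

\section{Kergin interpolation}

\begin{lemma}[see \cite{MM}]\label{lem:kergin}
Let $f$ be of class $\cC^{q-1}$ on a convex set containing $x_0,\dots,x_{q-1}$. Equip the simplex $\Delta_i=\{t\in\R_+^{i+1}:t_0+\dots+t_i=1\}$ with the uniform measure of mass $1/i!$. The polynomial
\[
x\longmapsto\sum_{i=0}^{q-1}\int_{\Delta_i}f^{(i)}(t_0x_0+\dots+t_ix_i)(x-x_0,\dots,x-x_{i-1})\,\dd t
\]
has degree at most $q-1$ and agrees with $f$ at $x_0,\dots,x_{q-1}$. It depends continuously on these nodes, and is the Taylor polynomial of $f$ when they coincide.
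\end{lemma}

\end{document}
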